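# Don't Count on a Perfect Model: Lookahead Pessimism Is Optimal up to a Cube!

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in model-based offline reinforcement learning (RL) often rest on an oracle that reports where the learned model is wrong. We ask what can be guaranteed when logged episodes from a known behavior policy must replace that oracle. We answer this instance by instance, for every finite-horizon MDP whose transitions into rare states carry logarithmically many bits of noise.

The answer is a form of lookahead pessimism. It follows the true dynamics through rare states until an importance-weight budget runs out, and then assumes the worst until a frequently visited state is reached. Whatever value any valid method certifies from $m$ episodes, *even a method built around the true dynamics*, our model-free algorithm certifies to within $O(\varepsilon)$ from $m^3\,\mathrm{poly}(H,1/\varepsilon,\log m)$ episodes, where $H$ is the horizon. The numbers of states and actions do not appear. No algorithm improves the exponent 3, and without noise the gap can be exponential.

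## 1 Introduction

A policy trained offline should come with evidence that it will perform well. Pessimism supplies this evidence as a lower bound on the policy's value. The pessimistic MDP (P-MDP) of Kidambi et al. [2020] ends the episode at the first uncertain transition. Wang et al. [2024] observed that this gives up too soon. Their lookahead pessimistic MDP (LP-MDP) crosses an uncertain region and resumes from the worst state at which the agent could emerge.

Both analyses are told the total variation error of the model at every state-action pair. Wang et al. identify this as the main limitation of their work. A basic question therefore remains: *when the only evidence is the data, how late can pessimism begin?*

Consider a policy that leaves a familiar state, makes $K$ binary choices, and returns to familiar ground. The intermediate states are so numerous that the logs never show one twice, and the behavior policy flips fair coins. P-MDP stops at the entrance, while LP-MDP assumes the worst exit. If $2^K$ is moderate, both are too cautious, because a $2^{-K}$ fraction of the logged episodes make exactly the policy's choices and reveal its exit distribution.

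If $2^K$ is huge, one would instead like to learn a model from individual steps, check it on held-out episodes, and roll it out. For deterministic dynamics this can work. We show that with a little noise it cannot, however simple the dynamics are and even if the model is exactly right.

**Main Contributions:**

- We introduce the budgeted lookahead pessimistic MDP (BLP-MDP). A model-free algorithm certifies its value without an error oracle, a coverage assumption or a function class (Theorem 1).
- We prove a converse for *each* noisy MDP: no valid method certifies appreciably more than a BLP-MDP value (Theorem 2). One algorithm therefore matches every method on every such instance, at the price of cubing the sample size (Corollary 1).
- We prove that the cube is optimal among all algorithms and that the noise condition cannot be removed (Theorem 3).

## 2 Backgrounds and Preliminaries

**Notations.** The state space $\mathcal S$ is a union of finite disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and the action space $\mathcal A$ is finite. An additional terminal state $\mathbf e$ has value zero. For $s\in\mathcal S_h$, the unknown kernel $p(\cdot|s,a)$ is a distribution on $\mathcal S_{h+1}\cup\{\mathbf e\}$, where $\mathcal S_{H+1}=\emptyset$. The reward $r\ge0$ is known and satisfies $\sum_h\max_{\mathcal S_h\times\mathcal A}r\le1$.

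The data are independent episodes of a known Markov behavior policy $\mu$. We write $d(s)$ for the probability that such an episode visits $s$. A Markov target policy $\pi$ has value function $V_p$ and value $\eta_p=V_p(s_1)$. Its importance ratio is $\rho(s,a)=\pi(a|s)/\mu(a|s)$. We set $\rho=0$ when $\pi(a|s)=0$, and $\rho=\infty$ when only the denominator vanishes.

**Revisiting LP-MDPs.** Wang et al. [2024] assume that the model's lookahead sets contain the true ones. We represent such knowledge by nonempty sets $\mathcal L(s,a)\subseteq\mathcal S_{h+1}\cup\{\mathbf e\}$. A kernel is *admissible* if each $p(\cdot|s,a)$ is supported on $\mathcal L(s,a)$. Taking $\mathcal L(s,a)=\mathcal S_{h+1}\cup\{\mathbf e\}$ expresses no prior knowledge, and all our results cover this case. The worst-case backup of a function $f$ with $f(\mathbf e)=0$ is

$$\mathcal Tf(s)=\sum_a\pi(a|s)\Big[r(s,a)+\min_{s'\in\mathcal L(s,a)}f(s')\Big].$$

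Applying $\mathcal T$ at every uncertain state is the counterpart here of an LP-MDP with unlimited depth.

**Offline RL as certification.** A *certifier* $\mathsf C$ is a possibly randomized map from episodes to $[0,1]$. It is *$\delta$-valid* if

$$\mathbb P_{p'}(\mathsf C>\eta_{p'})\le\delta\qquad\text{for every admissible kernel }p'.$$

There is no other restriction. A certifier may use unlimited computation and any pretrained model, features or ensemble. It may even be designed by someone who has guessed $p$ exactly, provided that it remains valid when the guess is wrong.

## 3 The Budgeted Lookahead Pessimistic MDP

The construction has a frequency threshold $\theta\in(0,1]$ and a budget $B\ge1$.

**Definition 1 (Uncertain State Set).** $\mathcal U=\{s\in\mathcal S:d(s)<\theta\}$. In particular, $s_1,\mathbf e\notin\mathcal U$.

While crossing $\mathcal U$, the agent carries a weight $w\ge1$ that accumulates its importance ratios.

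**Definition 2 (Lookahead Backup).** Given a function $f$ with $f(\mathbf e)=0$ and a set $\mathcal W\subseteq\mathcal S$, let

$$G_{f,\mathcal W}(s,w)=\sum_a\pi(a|s)\big[r(s,a)+Q_{f,\mathcal W}\big(s,a,w\rho(s,a)\big)\big],$$

where $Q_{f,\mathcal W}(s,a,u)$ is defined as follows.

**Case 1** *(within budget).* If $u\le B$, then

$$Q_{f,\mathcal W}(s,a,u)=\sum_{s'\notin\mathcal W}p(s'|s,a)f(s')+\sum_{s'\in\mathcal W}p(s'|s,a)\,G_{f,\mathcal W}\big(s',\max\{1,u\}\big).$$

**Case 2** *(over budget).* If $u>B$, then $Q_{f,\mathcal W}(s,a,u)=\min_{\mathcal L(s,a)}f$.

A backup at $s$ uses $f$ and $\mathcal W$ only on later layers, so the next definition is a backward recursion.

**Definition 3 (BLP($\theta,B$)-MDP).** Set $\widetilde V(\mathbf e)=0$ and

$$\widetilde V(s)=\begin{cases}G_{\widetilde V,\mathcal U}(s,1),&s\notin\mathcal U,\\ \mathcal T\widetilde V(s),&s\in\mathcal U.\end{cases}$$

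We write $\widetilde G=G_{\widetilde V,\mathcal U}$ and $\widetilde Q=Q_{\widetilde V,\mathcal U}$. The value of the BLP-MDP is $\widetilde\eta(\theta,B)=\widetilde V(s_1)$.

In words, the weight resets to 1 at each frequently visited state. The agent follows the true dynamics while its weight stays within budget. Once the budget is exceeded, an adversary chooses successors from the lookahead sets until the agent leaves $\mathcal U$.

The lookahead depth thus depends on the path. If $\pi=\mu$, the budget is never exceeded and $\widetilde\eta=\eta_p$, even when every state after $s_1$ is uncertain.

### 3.1 Theoretical Analysis

We first show that $\widetilde\eta$ can be certified in every MDP. All proofs are in Appendix A.2.

**Theorem 1 (Performance Guarantee).** *Let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 of Section 3.2 on $Hn$ episodes, where*

$$n\ge\frac{24H^3B}{\theta\varepsilon^2}\ln\frac{5H}{\theta\delta}.$$

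*For every admissible $p$, with probability at least $1-\delta$ its output satisfies*

$$\widetilde\eta(\theta,B)-\varepsilon\le\widehat\eta\le\eta_p.$$

The converse requires some randomness in the transitions. Call two states *twins* if they have the same $r(s,\cdot)$, $\pi(\cdot|s)$ and $\mathcal L(s,\cdot)$.

**Definition 4 (Noisy MDP).** For an integer $\kappa\ge1$, an instance is *$\kappa$-noisy* at threshold $\theta$ if the following hold for every $(s,a)$.

1. $p(s'|s,a)\le1/\kappa$ for all $s'\in\mathcal U$.
2. If $\mathbf e\notin\mathcal L(s,a)$, each state of $\mathcal L(s,a)\cap\mathcal U$ has at least $\kappa$ twins in that set, counting itself.

Condition 2 is vacuous without prior knowledge. Transitions into frequent states may be deterministic. Both conditions hold for *any* MDP after we append to its non-initial states an irrelevant sensor reading, drawn afresh at each step, uniformly from $\kappa$ values.

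**Theorem 2 (Instance-Wise Converse).** *Let $p$ be admissible and $\kappa$-noisy at threshold $\theta$, and put $q=\lceil2H\ln B\rceil+2$. Every $\delta$-valid certifier that uses $m$ episodes satisfies*

$$\mathbb E_p[\mathsf C]\le\widetilde\eta(\theta,B)+\delta+\underbrace{\frac{2mH^2}{B}}_{\text{(a)}}+\underbrace{\frac{m^2H\kappa^2\theta}{2}}_{\text{(b)}}+\underbrace{2mH\,e^{-\kappa/q}}_{\text{(c)}}.$$

The proof turns the given MDP into another Markov MDP on the same states. The new MDP uses its transition noise to record the running importance weight, and becomes adversarial when that weight exceeds $B$. The logs can expose it in three ways: (a) a logged episode exceeds the budget, (b) two episodes involve the same rare state, or (c) the noise fails to carry the record.

Combining the two theorems gives our main result.

**Corollary 1 (Universality).** *Given $m\ge1$ and $\varepsilon,\delta\in(0,1)$, set*

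$$B=\frac{6mH^2}{\varepsilon},\qquad \kappa=\Big\lceil q\ln\frac{6mH}{\varepsilon}\Big\rceil,\qquad\theta=\frac{2\varepsilon}{3m^2H\kappa^2},$$

*with $q$ as in Theorem 2. Algorithm 1 is then $\delta$-valid with $\widetilde O(m^3H^9/\varepsilon^4)$ episodes. On every instance that is $\kappa$-noisy at threshold $\theta$, with probability at least $1-\delta$,*

$$\widehat\eta\ \ge\ \sup_{\mathsf C}\mathbb E_p[\mathsf C]-2\varepsilon-\delta,$$

*where the supremum is over all $\delta$-valid certifiers that use $m$ episodes.*

Indeed, each of the terms (a), (b) and (c) is at most $\varepsilon/3$. The notation $\widetilde O$ hides only logarithms of $m$, $H$, $1/\varepsilon$ and $1/\delta$. The required noise is $\log_2\kappa=O(\log H+\log\log(6m/\varepsilon))$ bits per step. Since the supremum is taken after $p$ is fixed, it includes certifiers tailored to the true model.

Two consequences follow directly.

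- **Very large state spaces.** If all states except $s_1$ are uncertain, raising $\theta$ to 1 leaves $\mathcal U$ unchanged. Then $\widetilde O(mH^6/\varepsilon^3)$ episodes suffice, so the dependence on $m$ is nearly linear.
- **Policy learning.** For a finite class $\Pi$, run the algorithm on each policy with confidence parameter $\delta/|\Pi|$ and select the largest output. This adds $\ln|\Pi|$ to the logarithm in Theorem 1. With probability at least $1-\delta$, the selected policy's true value is at least the best BLP value in $\Pi$, minus $\varepsilon$.

The cube is a property of the problem, and so is the need for noise.

**Theorem 3 (Optimality).** *Let $\delta=0.1$. Say that a family of kernels separates $m$ from $n$ if:*

- *each member has a valid $m$-episode certifier whose expected output on that member is at least $0.8$; and*
- *every valid certifier using at most $n$ episodes has expected output at most $0.2$ on some member.*

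*The following families exist, with two actions and a uniform behavior policy.*

*(i) For every integer $\ell\ge8$, a family with $H=O(\ell^2)$, which is $\ell^5$-noisy at every threshold, separates $2^\ell\ell^{O(1)}$ from $2^{3\ell}/4$.*

*(ii) For every even $H\ge4$, a family that is deterministic after the first step separates $480H$ from $2^H/80$.*

For fixed $\varepsilon$, Corollary 1 requires only $\kappa=O(\ell^4)$ in part (i), so that family meets its hypothesis for large $\ell$. Hence no algorithm satisfies the corollary with $m^{3-c}\,\mathrm{poly}(H,1/\varepsilon,\log m)$ episodes for any $c>0$. By part (ii), no polynomial suffices if the noise condition is dropped.

### 3.2 Practical Implementation

The algorithm estimates the lookahead backup directly from logged continuations.

**Algorithm 1 (Budgeted Lookahead Certification).**

1. Split the data into $H$ batches of $n$ episodes. For $s\in\mathcal S_h$, let $N(s)$ count the visits to $s$ in batch $h$. Put $\widehat{\mathcal U}=\{s\in\mathcal S:N(s)<n\theta/2\}$ and $\widehat V(\mathbf e)=0$.
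2. For $h=H,\dots,1$ and $s\in\mathcal S_h$:
   - If $s\in\widehat{\mathcal U}$, set $\widehat V(s)=\mathcal T\widehat V(s)$.
   - Otherwise, average the return $Y_h(1)$ defined below over the episodes of batch $h$ that visit $s$. Subtract $\varepsilon/(2H)$ and clip to $[0,1]$ to obtain $\widehat V(s)$.
3. Output $\widehat\eta=\widehat V(s_1)$.

For an episode $(s_t,a_t)_t$ and a weight $w$, put $u=w\rho(s_t,a_t)$ and define

$$Y_t(w)=\sum_a\pi(a|s_t)\Big[r(s_t,a)+\mathbf 1\{w\rho(s_t,a)>B\}\min_{\mathcal L(s_t,a)}\widehat V\Big]+\mathbf 1\{u\le B\}\,\rho(s_t,a_t)\,Z.\tag{1}$$

Here $Z=Y_{t+1}(\max\{1,u\})$ if $s_{t+1}\in\widehat{\mathcal U}$, and $Z=\widehat V(s_{t+1})$ otherwise.

The running time is $O(nH^2|\mathcal A|+\sum_{s,a}|\mathcal L(s,a)|)$. If every lookahead set contains $\mathbf e$, all minima are zero and the second term can be dropped.

## 4 Hard Instances

Both parts of Theorem 3 use one environment. It has $D$ contexts, $J$ blocks of $\ell\ge2$ steps, noise level $\kappa$, and horizon $H=J\ell+2$.

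The actions are 0 and 1, and $\mu$ is uniform. The target is uniform at $s_1$ and plays 1 elsewhere. There is no prior knowledge of supports.

In layers $2,\dots,H$, a state is a tuple $(c,b,g,y)\in[D]\times\{0,1\}^2\times[\kappa]$. Its entries are a context, a bit, a flag and a noise value. The only reward is $b$, paid in layer $H$.

The kernel $p_x$ is indexed by secret bits $x_j(c)$ for $j\in[J]$ and $c\in[D]$. The first step leads to $(c,0,1,y)$ with $(c,y)$ uniform. The next $J\ell$ steps form the blocks. Each of them preserves $c$ and redraws $y$ uniformly. Under action $a$, the other coordinates change as follows.

- Before the last step of a block, $b$ is unchanged and $g\leftarrow ga$.
- At the last step of block $j$, set $b\leftarrow b\oplus x_j(c)$ if $ga=1$, and $b\leftarrow a$ otherwise. Then reset $g\leftarrow1$.

Call $x$ *good* if $\bigoplus_jx_j(c)=1$ for every $c$, and *bad* if this parity is 0 for every $c$. The target's value is 1 for good $x$ and 0 for bad $x$.

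The logs reveal $x_j(c)$ only when an episode with context $c$ plays 1 throughout block $j$. Learning the secrets therefore takes about $D2^\ell$ episodes, whereas checking a correct guess takes about $\sqrt D+2^\ell$. The choice $D=4^\ell$ produces the cube.

## 5 Related Works

**Pessimism in Offline RL.** Model-based guarantees typically assume an error oracle [Kidambi et al., 2020, Yu et al., 2020, Wang et al., 2024] or a class containing the true model [Uehara and Sun, 2022]. Sharp tabular guarantees avoid these assumptions but scale with the number of states [Li et al., 2024]. We take the worst-case crossing of uncertain regions from Wang et al. Our results determine when that crossing becomes necessary.

**High-Confidence Evaluation.** Truncated importance weights are a standard source of lower bounds [Bottou et al., 2013, Thomas et al., 2015]. Xie et al. [2019] marginalize weights at observed states and multiply ratios between them. Algorithm 1 combines these ideas with worst-case backups.

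The closest instance-wise result is that of R. Wang [2026], who finds the optimal certification rate, attained as $\delta\to0$, when validity is required over all *history-dependent* environments. In that class an alternative environment can inspect the past freely, and episodes cannot be recombined at shared states. Our alternatives must be Markov on the given state space. This restriction is the main obstacle in Theorem 2.

**Limits of Validation.** Foster et al. [2022], Jia et al. [2024] and Jajoo [2026] construct particular hard families for offline RL or evaluation. Theorem 2 applies to every noisy instance. Cornish et al. [2026] show that confounding prevents certification of a simulator, whereas our data are unconfounded.

Our converse builds on the random-mixture arguments of Barber [2020] and Lee and Barber [2021] for distribution-free regression. The latter paper also identifies the critical scale of $m^2$ support points. Selecting a random outcome whose secret label matches a message is borrowed from steganography [Hopper et al., 2002], and Lemma 2 is systematic sampling [Madow, 1949]. The new step is to use these devices to maintain an importance weight inside an arbitrary MDP, so that the resulting loss matches a backup that can be estimated from data. Goldwasser et al. [2021] compare verification with learning in the supervised setting.

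## 6 Conclusion

We have characterized, up to polynomial changes in the sample size, the value that logged data can certify in each noisy MDP. Pessimism is unnecessary while the importance weight accumulated since the last frequent state remains affordable. Beyond that point it is unavoidable. A model that must be validated on the data can reduce the sample requirement to its cube root but no further, apart from factors in the horizon, the accuracy and logarithms.

## A Appendix

### A.1 Limitations

Algorithm 1 needs the behavior probabilities. Theorem 2 also binds certifiers that lack them, but it need not be tight for those certifiers.

The converse concerns a given target policy and allows the dynamics to vary with time. It does not constrain methods that are promised more than the lookahead sets, such as stationarity or a realizable model class. We have not optimized the powers of $H$ and $1/\varepsilon$, or the amount of noise.

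### A.2 Proof of Theorems

**Lemma 1.**

*(a) If $f\le V_p$ on the layers after $h$, then $\mathcal Tf(s)\le V_p(s)$ and $G_{f,\mathcal W}(s,w)\le V_p(s)$ for all $s\in\mathcal S_h$, all $\mathcal W$ and all $w\ge1$.*

*(b) For all $s$ and $1\le w\le w'$, we have $\mathcal T\widetilde V(s)\le\widetilde G(s,w')\le\widetilde G(s,w)$. In particular, $\widetilde V(s)\le\widetilde G(s,1)$.*

**Proof:** Both parts follow by backward induction.

For (a), admissibility gives $\min_{\mathcal L(s,a)}f\le\sum_{s'}p(s'|s,a)V_p(s')$. This handles $\mathcal T$ and Case 2. In Case 1, each continuation value is at most $V_p(s')$, by assumption or by induction.

For (b), induction gives $\widetilde G(s',\cdot)\ge\mathcal T\widetilde V(s')=\widetilde V(s')$ at uncertain successors. Every continuation in Case 1 is therefore at least $\widetilde V(s')$, so the Case 1 value is at least the Case 2 value. By induction, the Case 1 value is also nonincreasing in $u$. Hence $\widetilde Q(s,a,\cdot)$ is nonincreasing and at least $\min_{\mathcal L(s,a)}\widetilde V$. Adding the reward and averaging over $a$ completes the proof. □

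#### Proof of Theorem 1

Put $\beta=\varepsilon/(2H)$ and $\widehat G=G_{\widehat V,\widehat{\mathcal U}}$. Let $E_h$ be the event that, at every $s\in\mathcal S_h\setminus\widehat{\mathcal U}$, the average return is within $\beta$ of $\widehat G(s,1)$.

On $E_h\cap\dots\cap E_H$, backward induction with Lemma 1(a) gives $0\le\widehat V\le V_p$ on layers $h,\dots,H$, as well as

$$\widehat G(s,1)-2\beta\le\widehat V(s)\le\widehat G(s,1)\qquad(s\in\mathcal S_h\setminus\widehat{\mathcal U}).\tag{2}$$

*Step 1: concentration.* Condition on batches $h+1,\dots,H$ and suppose that $E_{h+1},\dots,E_H$ hold. This fixes $\widehat V$ and $\widehat{\mathcal U}$ on the later layers. Condition also on the time-$h$ states of batch $h$. The returns $Y_h(1)$ of the episodes at $s$ are then independent and identically distributed.

Every action within budget satisfies $\mu(a|s)\rho(s,a)=\pi(a|s)$. Backward induction in (1) therefore gives $\mathbb E[Y_t(w)\mid s_t]=\widehat G(s_t,w)$. In particular, the mean of $Y_h(1)$ is $\widehat G(s,1)\le1$.

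Unrolling (1) expresses $Y_h(1)$ as a sum of at most $H$ nonzero terms, one per layer. Each term is a product of ratios times a factor in $[0,1]$. Indeed, that factor is either a value of $\widehat V$ or a nonnegative number at most $\mathcal T\widehat V(s_t)\le V_p(s_t)$. Each product of ratios is at most the current weight, which is at most $B$. Hence $0\le Y_h(1)\le HB$, and its variance is at most $HB$.

For $N(s)\ge n\theta/2$, Bernstein's inequality bounds the probability of a deviation larger than $\beta$ by

$$2\exp\Big(-\frac{N(s)\beta^2}{3HB}\Big)\le2\exp\Big(-\frac{n\theta\varepsilon^2}{24H^3B}\Big)\le\frac{2\theta\delta}{5H}.$$

Each layer has at most $2/\theta$ such states. Thus all the events $E_h$ hold with probability at least $1-4\delta/5$.

There are at most $H/\theta$ states in $\mathcal S\setminus\mathcal U$. By Chernoff's bound, each falls in $\widehat{\mathcal U}$ with probability at most $e^{-n\theta/8}\le\theta\delta/(5H)$. With probability at least $1-\delta$, therefore, all $E_h$ hold and $\widehat{\mathcal U}\subseteq\mathcal U$. We work on this event, where we already know that $\widehat\eta\le\eta_p$.

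*Step 2: comparison.* Put $\Delta_h=2\beta(H-h+1)$. We prove by backward induction that, for $s\in\mathcal S_h$:

1. $\widehat G(s,w)\ge\widetilde G(s,w)-\Delta_{h+1}$ for all $w\ge1$.
2. $\widehat V(s)\ge\widetilde G(s,1)-\Delta_h$ if $s\notin\widehat{\mathcal U}$.
3. $\widehat V(s)\ge\widetilde V(s)-\Delta_h$.

For claim 1, the successor $\mathbf e$ contributes zero to both sides, which also settles $h=H$. Actions over budget are handled by claim 3 at the next layer. For actions within budget, there are two kinds of successor in $\mathcal S_{h+1}$.

- If $s'\in\widehat{\mathcal U}$, then $s'\in\mathcal U$, and claim 1 at the next layer applies.
- If $s'\notin\widehat{\mathcal U}$, then $\widehat V(s')\ge\widetilde G(s',1)-\Delta_{h+1}$ by claim 2. By Lemma 1(b), $\widetilde G(s',1)$ dominates both possible continuations, $\widetilde V(s')$ and $\widetilde G(s',\max\{1,u\})$.

Claim 2 follows from claim 1 and (2). For $s\notin\widehat{\mathcal U}$, claim 3 follows from claim 2 and Lemma 1(b). For $s\in\widehat{\mathcal U}\subseteq\mathcal U$, we have $\widehat V(s)=\mathcal T\widehat V(s)\ge\mathcal T\widetilde V(s)-\Delta_{h+1}$, and $\mathcal T\widetilde V(s)=\widetilde V(s)$.

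Claim 3 at $s_1$ proves the theorem, because $\Delta_1=\varepsilon$. □

**Lemma 2.** *Let $\nu$ be a distribution on a finite set with $\nu(z)\le1/\kappa$ for all $z\in\mathcal U$. There is a random list $(z_1,\dots,z_\kappa)$ in which every entry has law $\nu$ and no element of $\mathcal U$ appears twice.*

**Proof:** Partition the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\nu(z)$. Draw $U$ uniformly, and let $z_i$ be the owner of the arc containing $U+i/\kappa$. A half-open arc of length at most $1/\kappa$ contains at most one of these points. □

#### Proof of Theorem 2

*Step 1: a random admissible kernel.* Consider the $q$ labels

$$\Lambda=\{(1+1/H)^j:0\le j\le\lceil2H\ln B\rceil\}\cup\{\infty\}.$$

The largest finite label is at least $B$, since $\ln(1+1/H)\ge1/(2H)$. For $u\in[0,B]$, let $u^+$ be the least label that is at least $u$. Then

$$\max\{1,u\}\le u^+\le1+(1+1/H)u.\tag{3}$$

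Give the states of $\mathcal U$ independent uniform labels $\sigma(s)\in\Lambda$, and put $\sigma(s)=1$ elsewhere. At a pair $(s,a)$, let $u=\sigma(s)\rho(s,a)$, with $u=\infty$ whenever $\sigma(s)=\infty$. The kernel $p_\sigma$ draws the successor as follows.

- **Honest step ($u\le B$).** Draw candidates $z_1,\dots,z_\kappa$ from $p(\cdot|s,a)$ by Lemma 2. Tag each candidate in $\mathcal U$ with its label, and each other candidate with a fresh uniform element of $\Lambda$. Move to the first candidate tagged $u^+$. If there is none, declare a *miss* and move to $z_1$.
- **Hostile step ($u>B$).** Fix a minimizer $s^\star$ of $\widetilde V$ on $\mathcal L(s,a)$, choosing $\mathbf e$ when it is available. If $s^\star\notin\mathcal U$, move there. Otherwise, take a fixed list of $\kappa$ twins of $s^\star$ in $\mathcal L(s,a)\cap\mathcal U$ and move to the first with label $\infty$. If there is none, declare a miss and move to $s^\star$.

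For every fixed $\sigma$, this defines an admissible Markov kernel. Uncertain twins have the same $\widetilde V$, because $\widetilde V=\mathcal T\widetilde V$ on $\mathcal U$. Put $\zeta=e^{-\kappa/q}$, so that $(1-1/q)^\kappa\le\zeta$.

*Step 2: the target has low value.* The value $V_{p_\sigma}(s)$ depends only on $\sigma(s)$ and the labels of later layers. For each possible label $\lambda$ of $s$, let

$$F(s,\lambda)=\mathbb E[V_{p_\sigma}(s)\mid\sigma(s)=\lambda].$$

With the convention $\widetilde G(s,\infty)=\mathcal T\widetilde V(s)$, we claim that

$$F(s,\lambda)\le\widetilde G(s,\lambda)+(H-h)\zeta\qquad(s\in\mathcal S_h).\tag{4}$$

For $h=H$, both sides equal the expected immediate reward. Let $h<H$ and fix an action. The successor $s'$ is determined by $\lambda$, the labels of layer $h+1$, and auxiliary randomness. Given all of these, its expected value is $F(s',\sigma(s'))$, or zero if $s'=\mathbf e$.

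In an honest step, the uncertain candidates are distinct. Whatever the candidate list is, its tags are therefore independent and uniform. Consequently the miss event and the selected index are independent of the list. A miss has probability at most $\zeta$. Given no miss, $s'$ has law exactly $p(\cdot|s,a)$, and its label is $u^+$ if $s'\in\mathcal U$. By induction, (3) and Lemma 1(b), the expected continuation given no miss is at most $\widetilde Q(s,a,u)+(H-h-1)\zeta$.

In a hostile step, a miss again has probability at most $\zeta$. Without a miss, the successor is either $s^\star\notin\mathcal U$ or an uncertain twin of $s^\star$ with label $\infty$. By induction, its expected value is at most $\min_{\mathcal L(s,a)}\widetilde V+(H-h-1)\zeta$.

All values lie in $[0,1]$, so misses add at most $\zeta$ in either case. Adding the reward and averaging over actions proves (4). In particular,

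$$\mathbb E_\sigma[\eta_{p_\sigma}]\le\widetilde\eta(\theta,B)+H\zeta.\tag{5}$$

*Step 3: the logs are almost unchanged.* Define a reference episode that carries a register $\lambda_h$, starting from $\lambda_1=1$. At step $h$, draw $a_h\sim\mu(\cdot|s_h)$ and put $u_h=\lambda_h\rho(s_h,a_h)$. Draw candidates by Lemma 2 and give *all* of them fresh uniform tags. Then proceed as follows.

- If $u_h\le B$ and some tag equals $u_h^+$, move to the first such candidate. Set $\lambda_{h+1}=u_h^+$ if that candidate is uncertain, and $\lambda_{h+1}=1$ otherwise.
- In all other cases, move to $z_1$ and set $\lambda_{h+1}=1$.

The selected index is independent of the candidate list, given the past and the action. A reference episode therefore has exactly the law of a $\mu$-episode under $p$. Moreover, each candidate at step $h$ equals a given $s\in\mathcal S_{h+1}$ with probability $d(s)$.

Generate $m$ independent reference episodes and consider three bad events.

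**(a) Some $u_h$ exceeds $B$.** Set the register to zero after an episode ends. Since $\sum_{a:\mu(a|s)>0}\mu(a|s)\rho(s,a)\le1$, we have $\mathbb Eu_h\le\mathbb E\lambda_h$. By (3), $\mathbb E\lambda_{h+1}\le1+(1+1/H)\mathbb E\lambda_h$, and so

$$\mathbb E\lambda_h\le H\big((1+1/H)^h-1\big)\le2H.$$

Markov's inequality and a union bound show that this event has probability at most $2mH^2/B$.

**(b) Some uncertain state appears twice as a candidate.** This cannot happen within one episode, by Lemma 2 and the disjointness of the layers. Different episodes are independent, so the probability is at most

$$\binom m2\kappa^2\sum_{s\in\mathcal U}d(s)^2\le\frac{m^2H\kappa^2\theta}{2}.$$

**(c) Some step within budget has no matching tag.** This has probability at most $mH\zeta$.

Now generate $m$ episodes from a single random kernel $p_\sigma$, sampling each label only when it is first inspected. Use the same actions, candidates and tags as the reference episodes, up to the first bad event. Until then, every step is honest and every inspected label is new, so the fresh reference tag can serve as that label. The register also equals the label of the current state. The two datasets thus coincide unless a bad event occurs. Since $\mathsf C\in[0,1]$,

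$$\mathbb E_p[\mathsf C]\le\mathbb E_\sigma\mathbb E_{p_\sigma}[\mathsf C]+\frac{2mH^2}{B}+\frac{m^2H\kappa^2\theta}{2}+mH\zeta.$$

Validity gives $\mathbb E_{p_\sigma}[\mathsf C]\le\eta_{p_\sigma}+\delta$ for every $\sigma$. Substituting (5) and using $H\zeta\le mH\zeta$ proves the theorem. □

#### Proof of Theorem 3

Each family consists of the kernels $p_x$ of Section 4 with $x$ good. The parameters are:

- for (i), $D=4^\ell$, $J=2\ell+5$ and $\kappa=\ell^5$;
- for (ii), $\ell=2$, $J=(H-2)/2$, $D=16^J$ and $\kappa=1$.

The fresh coordinate $y$ makes these instances $\kappa$-noisy.

*Step 1: lower bounds.* Draw $x$ uniformly from the good secrets, or uniformly from the bad ones. Condition on the logged contexts, actions and noise values, whose joint law does not depend on $x$. Call $(j,c)$ *revealed* if some episode with context $c$ plays 1 throughout block $j$. The data are then a function of the revealed secret bits.

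If every context has an unrevealed block, the revealed bits are independent and uniform under both priors. The two laws of the data are therefore within total variation distance $\tau$, the probability that some context has all of its blocks revealed.

For (i), put $M=2^\ell$ and let $n\le M^3/4$. A context appears at most $M/4$ times in expectation. By Chernoff's bound, it appears more than $M/2$ times with probability at most $e^{-M/12}$. Given at most $M/2$ appearances, its blocks are revealed independently, each with probability at most $1/2$. For $\ell\ge8$, this gives

$$\tau\le M^2\big(e^{-M/12}+2^{-J}\big)<0.1.$$

For (ii), let $n\le2^H/80=4^J/20$. Revealing a whole context requires either a repeated context or an episode that plays 1 throughout every block. Hence $\tau\le n^2/(2D)+n4^{-J}<0.1$.

Bad kernels have value zero, so a valid certifier has expected output at most $0.1$ on each of them. Its average expected output over good kernels is thus at most $0.2$.

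*Step 2: setup for the tailored certifiers.* Fix a good $x$. Call a transition *impossible* if it has probability zero under $p_x$. For an arbitrary kernel $p'$, let $\xi$ be the probability that a $\mu$-episode under $p'$ contains an impossible transition. A $\pi$-episode with no impossible transition earns reward 1.

Put $b_j(c)=x_1(c)\oplus\dots\oplus x_{j-1}(c)$, the target's bit at the start of block $j$. Under $p_x$ and $\mu$, given $c$, block $j$ starts with this bit with probability at least $1/4$. For $j=1$ the probability is 1. For $j>1$, the rule $b\leftarrow a$ in the preceding block produces 0 with probability $1/2$ and produces 1 with probability $1/2-2^{-\ell}\ge1/4$.

*Step 3: the certifier for (i).* We use the following result of Valiant and Valiant [2017]. For a known distribution on $N$ points, $O(\sqrt N/\alpha^2)$ samples distinguish equality with it from total variation distance at least $\alpha$, with success probability $2/3$. Majority voting reduces the error to any $\delta'$ at a further factor of $O(\log(1/\delta'))$.

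Let $\alpha=1/(100\kappa J)$. Let $d_j$ and $d'_j$ be the laws of the state at the start of block $j$ under $(p_x,\mu)$ and $(p',\mu)$ respectively, with $\mathbf e$ allowed as an outcome. The certifier checks that no logged transition is impossible. It also tests $d'_j=d_j$ for every $j$, with distance parameter $\alpha$ and error $0.1/J$. It outputs $0.9$ if all checks pass, and 0 otherwise. We give it enough episodes for these tests, and at least $3\cdot2^\ell/\alpha$. The total is

$$O\big(2^\ell/\alpha+\sqrt{D\kappa}\,\alpha^{-2}\log J\big)=2^\ell\ell^{O(1)}.$$

Its expected output under $p_x$ is at least $0.81$. If $\xi>\alpha2^{-\ell}$, or if some $d'_j$ is farther than $\alpha$ from $d_j$, it outputs $0.9$ with probability at most $0.1$. To prove validity, we show that $\eta_{p'}\ge0.9$ in the remaining case.

Let $v_j(s)$ be the probability under $p'$ of an impossible transition in block $j$, when the block starts at $s$ and action 1 is played throughout. Put $v_j(\mathbf e)=0$. The behavior policy plays these actions with probability $2^{-\ell}$, so $\sum_sd'_j(s)v_j(s)\le2^\ell\xi\le\alpha$. It follows that $\sum_sd_j(s)v_j(s)\le2\alpha$. Step 2 also gives $d_j(c,b_j(c),1,y)\ge1/(4D\kappa)$.

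Since $\pi=\mu$ at $s_1$, the target's state in layer 2 has law $d'_1$. This law is within $\alpha$ of $d_1$, under which the context is uniform. If no impossible transition has yet occurred, the target starts block $j$ at $(c,b_j(c),1,y)$ for its initial context $c$ and some $y$. The probability that its first impossible transition lies in block $j$ is therefore at most

$$\alpha+\frac1D\sum_c\max_yv_j(c,b_j(c),1,y)\le\alpha+4\kappa\sum_sd_j(s)v_j(s)\le9\kappa\alpha.$$

The first step is impossible with probability at most $\xi\le\alpha$. The total is at most $10\kappa J\alpha=0.1$, as required.

*Step 4: the certifier for (ii).* Use $480H$ episodes. Output $0.9$ if no logged transition is impossible, and 0 otherwise. Under $p_x$ the output is always $0.9$. If $\xi>1/(160H)$, the output is $0.9$ with probability at most $e^{-3}<0.1$.

Suppose instead that $\xi\le1/(160H)$. Let $v(s,a)$ be the probability under $p'$ of an impossible outcome at $(s,a)$. Condition on a possible first step with context $c$, and let $\xi_c$ be the conditional probability of a later impossible transition under $\mu$. Because $p_x$ is deterministic from this point on,

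$$\xi_c=\mathbb E_{p_x,\mu}\Big[1-\prod_{t\ge2}\big(1-v(s_t,a_t)\big)\,\Big|\,c\Big]\ge\mathbb E_{p_x,\mu}[v(s_h,a_h)\mid c]\qquad(2\le h<H).$$

By Step 2 and $\ell=2$, a $\mu$-episode under $p_x$ takes the target's step-$h$ state-action pair with conditional probability at least $1/16$. Thus $v\le16\xi_c$ along the target's path.

Summing over steps, averaging over $c$, and including the first step shows that the target meets an impossible transition with probability at most $16H\xi\le0.1$. Hence $\eta_{p'}\ge0.9$, and the certifier is valid. □
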